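# Revenue Management Below the Top Rank of an On-Demand Service Platform

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lone worker facing Poisson requests should charge the same hourly price for short and long jobs, provided hourly valuations have the same distribution across jobs. Kamble (2018) proves this, and asserts that it persists at every rank when customers hire the best available worker they can afford. I show that it fails at the second rank, and I measure the failure further down. With exponential job durations and a smooth, strictly regular valuation distribution, the second-ranked worker never uses a single hourly price in equilibrium once two mean durations differ. She undercuts the leader on the longest jobs, and among the jobs on which she undercuts, longer ones pay strictly more per hour. I then consider the $n$-th worker when all those above her post one common hourly price. Over all loads, valuation distributions and duration distributions, the largest factor she can gain by pricing job types separately is
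$$\Big(\frac{2}{3\sqrt3}+o(1)\Big)\sqrt{\frac{n}{\ln n}}.$$
This factor is approached when all customers have the same budget and she simply refuses short jobs.

**Key words:** on-demand services, freelancer pricing, price discrimination, overflow traffic

## 1. Introduction

A freelancer who bills by the hour must decide whether her rate should depend on the length of the job. Kamble (2018) gives a clean answer for a worker who faces Poisson requests and loses those that arrive while she is busy. Each busy hour has the same opportunity cost, namely her earning rate. So if hourly valuations are identically distributed across jobs, a single rate is optimal.

That paper then introduces competition. Workers are ranked by quality, and customers are "best-I-can-afford" (BICA) buyers, who hire the highest-ranked idle worker within their budget. No worker is affected by those below her, so an equilibrium can be built from the top down. The paper concludes that every worker solves a copy of the monopolist's problem, and hence that nobody needs to price by job length.

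The top-down construction is correct, but the conclusion needs the leftover demand to be Poisson, and it is not. A lower-ranked worker receives extra customers exactly when her betters are busy. This paper asks how she should price short and long jobs, and how much is at stake. The following example, verified in Section 3.1, shows that the answer can be drastic.

**Example.** *There are three workers, and every customer will pay up to 1 per hour. Durations are exponential. Ordinary jobs bring a load greater than $\sqrt6$, and there is also a sufficiently small load of sufficiently short jobs. In equilibrium, the first two workers accept everything. The third turns down every short job, although it pays the highest hourly price in the market and she is idle when it is offered.*

The *first* contribution concerns the second-ranked worker, with exponential durations and smooth, strictly regular valuations (Theorem 1). In equilibrium, no two job types with different mean durations that she serves pay her the same hourly price. Among the types on which she undercuts the leader, her price strictly increases with mean duration. Among those priced above the leader, it decreases. The longest type is always in the first group, and at light loads all types are.

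The *second* contribution is the asymptotic worst-case value of pricing by job type at rank $n$, when the higher-ranked workers post one common rate (Theorem 2). It is a factor of $(2/(3\sqrt3)+o(1))\sqrt{n/\ln n}$. The upper bound allows arbitrary valuation and duration distributions. The lower bound needs only a common budget and two exponential job types, and it applies to the very price profile that Kamble's argument prescribes.

The *third* contribution is to show that large gains are not confined to workers who earn almost nothing either way (Proposition 1). For each $\kappa\in(0,1/2)$, there are common-budget markets in which the $n$-th worker, behind workers who accept everything, is busy a fraction $n^{-\kappa+o(1)}$ of the time if she does the same. If she refuses short jobs, she is busy a fraction $1-o(1)$ of the time.

Section 2 sets up the model. Section 3 treats the second-ranked worker, and Section 4 treats workers of low rank. Section 5 discusses what remains open.

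### 1.1. Related work

The model and the single-rate theorem for the top worker come from Kamble (2018), which builds on work on static prices in finite-capacity systems (Ziya et al. 2008, Caro and Simchi-Levi 2012). Banerjee et al. (2024) develop BICA competition within a much wider class of choice models. Their sellers offer items to a unit mass of customers, so job durations play no role.

The closest quantitative result is due to Kash et al. (2017). For one server in discrete time with independent arrivals, they prove that a single price per time step earns at least half of what length-dependent prices earn, and that this is tight. Theorem 2 shows that no constant guarantee survives ranked competition, even when the market's arrivals are Poisson. Besbes et al. (2022) and Elmachtoub and Shi (2023) give constant guarantees for static against state-dependent prices in loss systems. Here both of the compared policies are static.

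It is classical that overflow traffic is not Poisson (Wilkinson 1956, Kuczura 1973). I use three standard tools: the insensitivity of the Erlang loss system (Sevastyanov 1957, Takács 1969), a performance-difference identity of the kind in Cao and Chen (1997), and the coupling that assigns service times in order of acceptance (see Whitt 1981).

## 2. Ranked workers

Customers of type $k\in\{1,\dots,K\}$ arrive in independent Poisson processes with rates $\lambda_k>0$. Their jobs have durations drawn from $G_k$, with mean $\tau_k\in(0,\infty)$. Put $\rho_k=\lambda_k\tau_k$, $\rho=\sum_k\rho_k$ and $\alpha_k=\rho_k/\rho$. Each customer has an hourly valuation $v\sim F$, independent of her type and duration, and $\bar F(p)=P(v\ge p)$.

Workers are ranked $1,2,\dots$, with 1 the best. Each posts a fixed nonnegative hourly price for each type, has no costs, and maximizes her long-run earning rate. A customer hires the best idle worker whose price is at most $v$, and leaves if there is none.

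I call the workers above a given worker her *incumbents*. A worker posts a *single rate* if her price is the same for all types. A market has a *common budget* if $v\equiv1$. In such a market, a worker's only real choice is which types to accept at price 1.

The system regenerates whenever an infinite-server queue fed by all customers is empty. Hence all long-run averages below exist and equal stationary expectations. I use freely that Poisson arrivals see time averages (PASTA; Wolff 1982).

### 2.1. Opportunity costs under modulated demand

Suppose that durations are exponential. Suppose also that the incumbents are described by a finite, irreducible, reversible Markov chain $X$, with generator $Q$ and stationary law $\pi$. In state $x$, an idle worker obtains type $k$ jobs at rate $d_k(x)/\tau_k$, and obtaining one does not change $X$.

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\pi)$, and identify a function with the operator that multiplies by it. Define
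$$A(\tau)=(I-\tau Q)^{-1},\qquad A_k=A(\tau_k),\qquad \Lambda=I+\sum_kA_kd_k .$$
The operator $A(\tau)$ averages a function over the state of $X$ after an exponential time of mean $\tau$. These operators commute, are self-adjoint and positive definite, and fix constants.

Let $\psi(x)>0$ be the stationary probability that the worker is idle given $X=x$. Let $g$ be her earning rate at prices $(p_k)$.

**Lemma 1.** *The operator $\Lambda$ is invertible and $\Lambda\psi=1$. Let $r$ solve $\Lambda^*r=\sum_kp_kd_k$, that is,*
$$r=\sum_kd_k\,(p_k-A_kr).\tag{1}$$
*Then $g=\langle r,1\rangle$. For any other policy, marked with tildes,*
$$\tilde g-g=\sum_k\big\langle\tilde\psi,\ \tilde d_k(\tilde p_k-A_kr)-d_k(p_k-A_kr)\big\rangle.\tag{2}$$

*Proof.* Let $\eta_k(x)$ be the probability that the worker holds a type $k$ job given $X=x$. By reversibility, the balance equations for these states read $(I-\tau_kQ)\eta_k=d_k\psi$. Thus $\eta_k=A_kd_k\psi$, and $\psi+\sum_k\eta_k=1$ becomes $\Lambda\psi=1$.

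If $\Lambda y=0$, then $(\pi y,(\pi A_kd_ky)_k)$ is a signed solution of all the balance equations with total mass zero. The joint chain has one closed class, so $y=0$.

Next, $g=\sum_kp_k\langle d_k,\psi\rangle=\langle\Lambda^*r,\psi\rangle=\langle r,1\rangle$. Finally,
$$\sum_k\langle\tilde\psi,\tilde d_k(\tilde p_k-A_kr)\rangle=\tilde g-\langle1-\tilde\psi,r\rangle=\tilde g-g+\langle\tilde\psi,r\rangle.$$
Substituting (1) in the last term gives (2). ∎

So $(A_kr)(x)$ is the hourly opportunity cost of a type $k$ job begun in state $x$. For a monopolist there is only one state, and this cost equals $g$ for every type.

## 3. The second-ranked worker

In this section durations are exponential, with $\tau_1<\dots<\tau_K$ and $K\ge2$. The distribution $F$ has a continuous positive density $f$ on its support $[0,\bar v]$, and prices lie in $[0,\bar v]$. I assume strict regularity: $\phi(p)=p-\bar F(p)/f(p)$ is strictly increasing.

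Let $R^*$ be a monopolist's optimal earning rate. Kamble (2018, Section 4) shows that her unique optimum is the single rate $p^*\in(R^*,\bar v)$ with $\phi(p^*)=R^*$. He also shows that every price vector satisfies
$$\sum_k\rho_k\bar F(p_k)(p_k-R^*)\le R^*.\tag{3}$$
Worker 1 therefore posts $p^*$ in every equilibrium. Put $q^*=\bar F(p^*)$.

Let $X=0$ when worker 1 is idle, and $X=k$ when she holds a type $k$ job. The transition graph is a star, so $X$ is reversible. With $\chi=\mathbf 1\{X\neq0\}$, worker 2 faces
$$d_k=e_k+w_k\chi,\qquad e_k=\rho_k(\bar F(p_k)-q^*)^+,\qquad w_k=\rho_k\min\{\bar F(p_k),q^*\}.$$
The first part comes from customers who cannot afford worker 1. The second part is overflow.

A small price change affects only customers whose valuations are near the price. Below $p^*$, these customers reach worker 2 at all times. Above $p^*$, they reach her only while worker 1 is busy. There are accordingly two opportunity costs:
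$$c^-(\tau)=\frac{\langle\psi,A(\tau)r\rangle}{\langle\psi,1\rangle},\qquad c^+(\tau)=\frac{\langle\chi\psi,A(\tau)r\rangle}{\langle\chi\psi,1\rangle}.$$

**Lemma 2.** *At any optimal prices of worker 2, $c^-$ is strictly increasing on $[0,\infty)$, $c^+$ is strictly decreasing, and $c^-<g<c^+$.*

*Proof.* Put $e=\sum_ke_k$, $C=I+\sum_ke_kA_k$ and $W=\sum_kw_kA_k$. Then $\Lambda=C+W\chi$ and $\Lambda^*=C+\chi W$. Let $z=(\Lambda^*)^{-1}\chi$. Since $C$ and $W$ commute, we have $\Lambda W=W\Lambda^*$, and so $\Lambda(1-Wz)=1+e$. Therefore
$$\psi=\frac{1-Wz}{1+e},\qquad \chi\psi=\frac{Cz}{1+e}.\tag{4}$$
Applying $\Lambda^*$ also verifies that
$$r=r_0+\gamma z,\qquad r_0=\frac{\sum_ke_kp_k}{1+e},\qquad\gamma=\sum_kw_k(p_k-r_0).$$
By (4), $\langle z,1\rangle=\langle\chi\psi,1\rangle>0$. Hence $g-r_0$ has the sign of $\gamma$.

I claim that $\gamma>0$ at an optimum. Let $e(p)=\rho(\bar F(p)-q^*)^+$, and let $\bar r>0$ be the maximum of $p\,e(p)/(1+e(p))$, attained at $\bar p$. Since $e_k=\alpha_ke(p_k)$, every price vector has $r_0\le\bar r$. The single rate $\bar p$ has $r_0=\bar r<\bar p$, so it has $\gamma>0$ and earns more than $\bar r$. At an optimum we therefore have $g>\bar r\ge r_0$, which proves the claim. In particular $W$ is positive definite.

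Let $z'=z-\langle z,1\rangle$. By (4), $Cz$ vanishes at state 0 and nowhere else, so $z'\ne0$. Substituting $r=g+\gamma z'$ and (4) gives
$$c^-(\tau)=g-\frac{\gamma\,\langle Wz',A(\tau)z'\rangle}{(1+e)\langle\psi,1\rangle},\qquad c^+(\tau)=g+\frac{\gamma\,\langle Cz',A(\tau)z'\rangle}{(1+e)\langle\chi\psi,1\rangle}.$$
Expand $z'$ in an orthonormal eigenbasis of $-Q$. Only positive eigenvalues $\xi_j$ occur. Each inner product in a numerator has the form $\sum_j b_j/(1+\tau\xi_j)$, with all $b_j\ge0$ and some $b_j>0$. Such a sum is positive and strictly decreasing in $\tau$. ∎

The lemma has a simple reading. If worker 2 is idle, then worker 1 is more likely than usual to be idle too. A short job taken at such a moment fills a lull, whereas a long one runs into the next busy spell. An overflow job, by contrast, begins inside a busy spell, so its first hours are the expensive ones.

**Theorem 1.** *Under the assumptions of this section, worker 2's prices have the following properties in every equilibrium.*

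1. *No $p_k$ equals $p^*$, and $p_K<p^*$.*
2. *Among the types priced below $p^*$, the price is strictly increasing in $\tau_k$.*
3. *Among the types priced above $p^*$, the price is strictly decreasing in $\tau_k$, except that several types may be priced out at $\bar v$.*
4. *If $\rho$ is below a threshold that depends only on $F$ and $\min_k\alpha_k$, then $p_1<\dots<p_K<p^*$.*

*In particular, worker 2 never posts a single rate.*

*Proof.* Let $\sigma=\pi(0)\psi(0)/\langle\psi,1\rangle\in(0,1)$ and $c^0(\tau)=(A(\tau)r)(0)$. Then $c^-=\sigma c^0+(1-\sigma)c^+$, so Lemma 2 gives $c^0<c^-$. A subscript $k$ on these functions means evaluation at $\tau_k$. Define
$$\phi_\sigma(p)=p-\frac{\bar F(p)-\sigma q^*}{f(p)}.$$
Since $\psi$ is continuous in the prices, (2) gives
$$\frac{\partial g}{\partial p_k}=\begin{cases}\rho_k\langle\psi,1\rangle f(p_k)\,[c_k^--\phi_\sigma(p_k)]&\text{on }[0,p^*],\\[2pt] \rho_k\langle\chi\psi,1\rangle f(p_k)\,[c_k^+-\phi(p_k)]&\text{on }[p^*,\bar v],\end{cases}\tag{5}$$
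with one-sided derivatives at the endpoints.

*Part 1.* Pairing (1) with $\chi\psi$ yields $c^+(0)=\sum_k\rho_k\bar F(p_k)(p_k-c_k^+)$. If $c_K^+\ge R^*$, then every $c_k^+\ge R^*$, and (3) gives $c^+(0)\le R^*\le c_K^+$. This contradicts Lemma 2. Hence
$$c_k^0<g<c_K^+<R^*<p^*\quad\text{for all }k.$$
If $p_k=p^*$, the right derivative in (5) exceeds the left one by $\rho_kf(p^*)\pi(0)\psi(0)(p^*-c_k^0)>0$. This is impossible at a maximum. If $p_k>p^*$, optimality requires $c_k^+\ge\phi(p_k)>R^*$, which fails for $k=K$.

*Part 2.* If $p_k<p^*$, optimality requires $c_k^-\le\phi_\sigma(p_k)<p_k$. Evaluating (1) at state 0 then gives $r(0)=\sum_ke_k(p_k-c_k^0)\ge0$. It follows that
$$c_k^->c^-(0)=\sigma r(0)+(1-\sigma)c^+(0)>0.$$
So every price below $p^*$ is positive, and it satisfies $\phi_\sigma(p_k)=c_k^-$.

On $[0,p^*]$ we can write $\phi_\sigma(p)=t(p)\,p+(1-t(p))\,\phi(p)$, where $t(p)=\sigma q^*/\bar F(p)\in(0,1)$ is increasing. Since $p>\phi(p)$, the function $\phi_\sigma$ is strictly increasing. Lemma 2 now gives the claim.

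*Part 3.* If $p_k>p^*$, then (5) gives $\phi(p_k)=\min\{c_k^+,\bar v\}$. Apply Lemma 2.

*Part 4.* Each worker is busy with probability at most $\rho$. Hence $|g-\sum_ke_kp_k|\le\bar v\rho^2$ for every price vector. Let $p^m=\phi^{-1}(0)<p^*$, and put $\Delta=\max_pp(\bar F(p)-\bar F(p^m))>0$. A type priced above $p^*$ has $e_kp_k=0$, and repricing it can make this term at least $\rho_k\Delta$. The change is profitable if $\alpha_k\Delta>2\bar v\rho$. ∎

**Remark 1.** Kamble's iterative procedure takes the worker's earning rate as the reserve price for every type. By Lemma 2 and (5), this is not worker 2's equilibrium reserve for any type. It is too high where she undercuts and too low elsewhere.

### 3.1. The example with three workers

Let $B(j,a)=(a^j/j!)\big/\sum_{i\le j}a^i/i!$ be Erlang's loss probability. In the example, let the ordinary jobs have mean 1 and load $a>\sqrt6$. Let the short jobs have mean $\tau$ and load $\eta$. Worker 1 accepts both types, because a monopolist's utilization increases with the load she admits.

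Take $n\in\{2,3\}$, and suppose that the incumbents of worker $n$ accept both types. The numbers of jobs of each type that they hold form a reversible chain. Let $\chi$ indicate that all of them are busy. If worker $n$ accepts both types, then $r=(a+\eta)\chi\psi$ solves (1). By (2), refusing the short type changes her earnings by
$$\eta\,\big\langle\chi\tilde\psi,\ (a+\eta)A(\tau)(\chi\psi)-1\big\rangle.$$

As $\eta\to0$, the inner product tends to $B(n-1,a)\,\iota_n\,(a\iota_n\zeta-1)$. Here $\iota_n=1-B(n,a)/B(n-1,a)$ is the probability, in the one-type market, that she is idle given that her incumbents are all busy. The factor $\zeta\in[1/(1+2\tau),1]$ is the probability that they are all busy after a further exponential time of mean $\tau$. Direct calculation gives
$$a\iota_2=\frac{2a+a^2}{2+2a+a^2}<1,\qquad a\iota_3=\frac{6a+4a^2+a^3}{6+6a+3a^2+a^3}>1,$$
where the last inequality is equivalent to $a^2>6$.

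Choose $\tau$ small, and then $\eta$ small. Worker 2 strictly prefers to accept short jobs, and worker 3 strictly prefers to refuse them. Neither refuses ordinary jobs, since she would then earn at most $\eta$.

## 4. Workers of low rank

Valuation and duration distributions are now arbitrary. Fix a worker $n\ge2$, and write $s=n-1$. Let $V$ be the supremum of her earning rate over all price vectors, and let $V_0$ be the supremum over single rates. I consider only markets with $0<V_0<\infty$. Define
$$\Gamma_n=\sup V/V_0,$$
where the supremum is over all such markets in which the $s$ incumbents post the same single rate $p_0$.

This class includes every common-budget market in which the incumbents accept all jobs. In those markets, universal acceptance is an equilibrium when workers are restricted to single rates, and it is the profile that Kamble's argument prescribes.

**Theorem 2.** *As $n\to\infty$,*
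$$\Gamma_n=\Big(\frac2{3\sqrt3}+o(1)\Big)\sqrt{\frac n{\ln n}}.$$
*The lower bound holds with a common budget and two exponential job types, the shorter of which worker $n$ refuses.*

I first collect some facts about the incumbents, and then prove the two bounds.

### 4.1. The incumbents

Let $\lambda=\sum_k\lambda_k$, and let $G=\sum_k\lambda_kG_k/\lambda$, with tail $\bar G$. The incumbents form an Erlang loss system with arrival rate $\lambda_0=\lambda\bar F(p_0)$, duration law $G$ and load $a=\rho\bar F(p_0)$. If $a=0$, worker $n$ is a monopolist and $V=V_0$, so assume $a>0$.

The insensitivity theorem (Sevastyanov 1957, Takács 1969) says the following. In stationarity, the number of busy incumbents is Poisson with mean $a$, conditioned to be at most $s$. Given this number, the ages and residual durations of the jobs in progress form i.i.d. pairs, with
$$P(\text{age}>x,\ \text{residual}>y)=\frac{\int_{x+y}^\infty\bar G}{\int_0^\infty\bar G}.\tag{6}$$

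Let $m_j=aB(j,a)$ be the load that overflows $j$ servers, and let $u_j=m_{j-1}-m_j$ be the load carried by the $j$-th. Erlang's recursion $m_j=am_{j-1}/(j+m_{j-1})$ gives
$$D_j:=\frac{m_{j-1}}{u_j}=\frac{j+m_{j-1}}{j-a+m_{j-1}}.\tag{7}$$
Write $m=m_s$ and $D=D_n$. If worker $n$ also posts $p_0$, she is offered load $m$ and carries $u_n=m/D$.

Let $x\to\infty$, and let $y$ be an integer with $(y-x)/\sqrt{x\ln x}\to t\in(0,\infty)$. Chernoff's bound and Stirling's formula give
$$P(\mathrm{Poi}(x)\ge y)\le x^{-t^2/2+o(1)},\qquad B(y,x)=x^{-1/2-t^2/2+o(1)}.\tag{8}$$
Consequently, if $(n-a)/\sqrt{n\ln n}\to\beta\in(0,\infty)$, then
$$m=n^{(1-\beta^2)/2+o(1)},\qquad D\sim\frac1\beta\sqrt{\frac n{\ln n}}.\tag{9}$$

For heavier loads I need a bound of a classical kind (see Harel 1988 for related ones).

**Lemma 3.** *For every $j\ge1$, we have $u_j\ge m_{j-1}/(m_{j-1}+\sqrt j)$.*

*Proof.* We may rename $j$ as $n$, so the claim is $D\le m+\sqrt n$. Let $Y$ be the number of idle servers among $s$, with mean $\bar y=s-a+m$. Its law satisfies $aP(Y=i+1)=(s-i)P(Y=i)$.

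The ratios of successive probabilities decrease, so $E(Y-i)^+\le\bar y\,P(Y\ge i)$. Summing over $i\ge1$ gives $E[Y(Y-1)]\le2\bar y^2$. Multiplying the recursion by $i+1$ and summing gives
$$a\bar y=E[(s-Y)(Y+1)]\ge(s-2\bar y)(\bar y+1).$$
With $a=s-\bar y+m$ and $J=\bar y+1$, this is $n+m\le J(J+m)$. By (7), $D=(n+m)/J\le J+m$. If $J\le\sqrt n$, we are done. Otherwise $D=(n+m)/J\le\sqrt n+m$ directly. ∎

### 4.2. The gain from refusing short jobs

Consider a common-budget market in which the incumbents accept everything, so that $V_0=u_n$. There are two exponential types. Short jobs have mean 1 and load $(1-\theta)a$. Long jobs have mean $1/\delta$ and load $\theta a$.

Overflow comes in bursts. A worker who accepts everything is usually occupied with a short job when a long one overflows. Refusing short jobs keeps her available.

Let $X=(X_S,X_L)$ count the jobs of each type held by the incumbents. Its stationary law is that of independent Poisson variables with means $(1-\theta)a$ and $\theta a$, conditioned on $X_S+X_L\le s$. This law does not depend on $\delta$. Put $\chi=\mathbf1\{X_S+X_L=s\}$ and
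$$\nu(\ell)=\theta a\,B(s-\ell,(1-\theta)a),$$
so that $\nu(X_L)=\theta a\,E[\chi\mid X_L]$. The function $\nu$ is increasing.

**Lemma 4.** *Let $U_\delta$ be the earning rate of worker $n$ when she accepts only long jobs. Then*
$$\liminf_{\delta\to0}U_\delta\ge U:=E\Big[\frac{\nu(X_L)}{1+\nu(X_L)}\Big].$$

*Proof.* Let $A=A(1/\delta)$ and $S=I+\theta a\,\chi A\chi$, which is self-adjoint and positive definite. Multiplying $\Lambda\psi=1$ by $\chi$ gives $S(\chi\psi)=\chi$. By the Cauchy–Schwarz inequality, for any $y\neq0$,
$$U_\delta=\theta a\langle\chi,S^{-1}\chi\rangle\ge\frac{(\theta a\langle\chi,y\rangle)^2}{\theta a\langle y,Sy\rangle}.$$

Write $Q=Q_S+\delta Q_L$, separating the transitions of the two types. Both parts satisfy detailed balance with respect to $\pi$, so both are negative semidefinite. Hence $A=\delta(\delta-Q)^{-1}\preceq\delta(\delta-Q_S)^{-1}$. As $\delta\to0$, the last operator tends to the orthogonal projection onto $\ker Q_S$, which is $E[\,\cdot\mid X_L]$.

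Take $y=\chi/(1+\nu(X_L))$. Then $\theta a\langle\chi,y\rangle=U$, and
$$\limsup_{\delta\to0}\theta a\langle y,Sy\rangle\le E\Big[\frac{\nu}{(1+\nu)^2}\Big]+E\Big[\frac{\nu^2}{(1+\nu)^2}\Big]=U.\qquad∎$$

*Proof of the lower bound in Theorem 2.* Fix $\beta>\sqrt3$. Take
$$\theta=\tfrac23,\qquad a=n-\beta\sqrt{n\ln n},\qquad \ell=\lceil\theta s+\sqrt n(\ln n)^{1/4}\rceil.$$
Given $\chi=1$, the variable $X_L$ is binomial with parameters $s$ and $\theta$. Thus
$$U\ge\frac{E[\nu(X_L);X_L\le\ell]}{1+\nu(\ell)}=\frac{\theta m\,P(\mathrm{Bin}(s,\theta)\le\ell)}{1+\nu(\ell)}.$$
The binomial probability tends to 1 by Chebyshev's inequality. By (8) with $t=\beta/\sqrt3$, we have $\nu(\ell)=n^{1/2-\beta^2/6+o(1)}\to0$.

Choosing $\delta$ small for each $n$ gives $\Gamma_n\ge(2/3-o(1))D$. Now apply (9) and let $\beta\downarrow\sqrt3$. ∎

In these extremal markets the worker earns little under either policy. The same family also contains markets where the gain is almost her entire capacity.

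**Proposition 1.** *Fix $\kappa\in(0,1/2)$. There is a sequence of common-budget markets with two exponential types, and with incumbents who accept everything, in which $V_0=n^{-\kappa+o(1)}$, while refusing short jobs earns $1-o(1)$.*

*Proof.* Take $\beta^2=2\kappa$, $0<\theta<1-\beta^2$ and $a=n-\beta\sqrt{n\ln n}$. By (9), $V_0=m/D=n^{-\kappa+o(1)}$.

Let $\ell=\lfloor\theta a-\sqrt n(\ln n)^{1/4}\rfloor$. The event on which the two Poisson variables are conditioned has probability tending to 1, so $P(X_L\ge\ell)\to1$. By (8) with $t=\beta/\sqrt{1-\theta}<1$, we have $\nu(\ell)\to\infty$. Hence $U\to1$, and Lemma 4 applies. ∎

### 4.3. The upper bound

Return to a general market with common incumbent rate $p_0$. Call a customer an *overflow customer* if she has $v\ge p_0$ and finds all incumbents busy. Her type and duration do not affect whether she overflows, and they never affect the incumbents. So the durations of the jobs that pass the incumbents are i.i.d. with law $G$, independent of those jobs' arrival times and valuations.

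Let $u(q)$ be the load carried by one server who is offered each overflow customer independently with probability $q$. Thus $u(1)=u_n$.

**Lemma 5.**

1. *The function $u(q)$ is nondecreasing, and $u(q)/q$ is nonincreasing. Offering the server further customers, with i.i.d. durations from $G$, cannot lower her carried load.*
2. *For every integer $L\ge1$, $\ u\big(\tfrac1{2L}\big)\ge\tfrac1{4L}\sum_{j=n}^{n+L-1}u_j$.*

*Proof.* I first prove a comparison. Consider two systems with the same arrivals, neither of which sees a job's duration before accepting it. Mark some arrivals, independently of the durations. Suppose the first system accepts every marked arrival that finds fewer than $L$ of its jobs in progress. Suppose the second accepts only marked arrivals and never holds more than $L$ jobs. Then the first carries at least as much load as the second.

To see this, give the $i$-th job accepted by each system the same duration. This changes neither system's law. Suppose that $i$ is the first index for which the second system accepts its $i$-th job strictly earlier, at time $t$. Before $t$, the first system has accepted exactly $i-1$ jobs, and each ends no later than its counterpart. It therefore holds fewer than $L$ jobs just before $t$, and it accepts at $t$. This is a contradiction.

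Taking $L=1$ shows that further customers cannot lower the carried load, and hence that $u$ is nondecreasing. For $q'<q$, let the second system simulate a server on the $q$-stream and keep only the accepted jobs that belong to a $q'$-substream. It draws fictitious durations for the others. It carries $(q'/q)u(q)$, so $u(q')\ge(q'/q)u(q)$.

For part 2, let the first system send each overflow customer to one of $2L$ servers chosen uniformly. It carries $2L\,u(1/(2L))$. Equivalently, it gives each customer an independent uniform label in $[0,1]$, and accepts her if the label is at most the fraction of idle servers. Mark the customers whose label is at most $1/2$.

The second system simulates $L$ pooled servers on the whole overflow stream and keeps only the marked accepted jobs. Together with the incumbents, the simulated servers form an Erlang system with $s+L$ servers. So the second system carries $\frac12\sum_{j=n}^{n+L-1}u_j$, and the comparison applies. ∎

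Now fix any prices $(p_k)$ for worker $n$. Her earnings come from customers with $v<p_0$ and from overflow customers.

The first part is at most $V_0$. To see this, put $e(p)=\rho(\bar F(p)-\bar F(p_0))^+$. By PASTA, the single rate $p$ keeps her busy with probability at least $e(p)/(1+e(p))$. So $p\,e(p)\le V_0(1+e(p))$. If $\iota$ is her idle probability under $(p_k)$, PASTA also gives $\iota\sum_k\alpha_k(1+e(p_k))\le1$. The first part equals $\iota\sum_k\alpha_kp_ke(p_k)$, which is therefore at most $V_0$.

Let $H$ be the second part. It remains to bound $H/V_0$.

**Lemma 6.** *For all $\varepsilon\in(0,1]$, $\omega\in(0,1)$ and integers $\ell$,*
$$\frac H{V_0}\le D,\qquad\qquad\frac H{V_0}\le\frac{1+\varepsilon m}{u(\varepsilon)},\tag{10}$$
$$\frac H{V_0}\le\omega D+\frac{\varepsilon m+P(\mathrm{Poi}(\omega a)\ge\ell)+m\,P(\mathrm{Bin}(s,\omega)<\ell)}{u(\varepsilon)}.\tag{11}$$

*Proof.* Let $q_k=\min\{1,\bar F(p_k)/\bar F(p_0)\}$, and ignore types with $q_k=0$. Let $y_k$ be the fraction of time that she spends on overflow jobs of type $k$. Then
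$$H=\sum_kp_ky_k,\qquad y_k\le\alpha_kq_km,\qquad\sum_ky_k\le1.$$
By Lemma 5, the single rate $p_k$ earns at least $p_ku(q_k)$, so $p_k\le V_0/u(q_k)$. The same lemma now yields three facts:

- Every type has $p_kq_k\le V_0/u_n$.
- Types with $q_k\ge\varepsilon$ have $p_k\le V_0/u(\varepsilon)$.
- Types with $q_k<\varepsilon$ have $p_kq_k\le V_0\varepsilon/u(\varepsilon)$, so together they contribute at most $V_0\varepsilon m/u(\varepsilon)$.

The first fact gives the first bound in (10). The other two give the second.

For (11), view $H$ as the expected price being paid to her by an overflow customer at time 0 in the stationary system. Choose $T$ with $\int_T^\infty\bar G=\omega\int_0^\infty\bar G$. The types with $q_k<\varepsilon$ have already been bounded. Jobs that arrived before time $-T$ contribute at most
$$\sum_kp_kq_k\,B(s,a)\bar F(p_0)\lambda_k\int_T^\infty\bar G_k\le\frac{V_0}{u_n}\,\omega m=V_0\,\omega D.$$
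The remaining jobs contribute at most $P(Z\ge1)\,V_0/u(\varepsilon)$. Here $Z$ counts the overflow jobs, accepted or not, that arrive in $[-T,0]$ and are long enough to last past time 0.

Let $M$ count the jobs that the incumbents hold throughout $[-T,0]$. Then
$$P(Z\ge1)\le P(M\ge\ell)+E[Z;\,M<\ell].$$
The variable $M$ is at most the number of customers with $v\ge p_0$ who arrived before $-T$ with jobs long enough to last past 0. That number is Poisson with mean $\omega a$.

Next, $M$ is determined by the customers who arrived before $-T$, together with their durations. Since arrivals are Poisson,
$$E[Z;\,M<\ell]=\int_0^T\lambda_0\bar G(t)\,P(\text{all incumbents busy at }-t,\ M<\ell)\,dt.$$
Given that all are busy at $-t$, the variable $M$ counts their jobs with age above $T-t$ and residual duration above $t$. By (6), its conditional law is $\mathrm{Bin}(s,\omega)$, whatever $t$ is. The integral is therefore at most $aB(s,a)\,P(\mathrm{Bin}(s,\omega)<\ell)$. This proves (11). ∎

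*Proof of the upper bound in Theorem 2.* Take any sequence of markets and price vectors with $n\to\infty$. Passing to a subsequence, assume that $(n-a)/\sqrt{n\ln n}\to\beta\in[-\infty,\infty]$.

*Case $\beta=\infty$.* By (7) and (10), $H/V_0\le D\le n/(n-a)=o(\sqrt{n/\ln n})$.

*Case $\beta\le0$.* The overflow load increases with $a$. Comparing with (9) at $\beta=1/2$ gives $m\ge n^{1/3}$ for large $n$. Take $L=\lfloor m/2\rfloor$ and $\varepsilon=1/(2L)$, so that $\varepsilon m\le2$. Each server carries load at most 1, so $m_{j-1}\ge m/2$ for $n\le j<n+L$. Lemmas 3 and 5 and the second bound in (10) give
$$\frac H{V_0}\le12\Big(1+\frac{2\sqrt{n+m}}m\Big)=O(n^{1/6}).$$

*Case $0<\beta<\infty$.* Fix $L$ and put $\varepsilon=1/(2L)$. By (9), $m=o(\sqrt n)$. Erlang's recursion and (7) then give $u_j/u_n\to1$ for $n\le j<n+L$. Lemma 5 yields $u(\varepsilon)\ge(1/4-o(1))u_n$.

Fix $\omega$ with $(1-\beta^{-2})^+<\omega<1$, and let $\ell=\lfloor\omega s-\sqrt n(\ln n)^{1/4}\rfloor$. Then $P(\mathrm{Bin}(s,\omega)<\ell)\to0$. By (8) with $t=\beta\sqrt\omega$, and by (9),
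$$\frac{P(\mathrm{Poi}(\omega a)\ge\ell)}m\le n^{(\beta^2-1-\omega\beta^2)/2+o(1)}\to0.$$
Hence (11) gives $H/V_0\le(\omega+4\varepsilon+o(1))D$. Letting $L\to\infty$ and $\omega\downarrow(1-\beta^{-2})^+$, we obtain
$$\limsup\frac{H/V_0}{\sqrt{n/\ln n}}\le\frac{(1-\beta^{-2})^+}\beta\le\frac2{3\sqrt3}.$$
The middle expression is maximized at $\beta=\sqrt3$. Total earnings are at most $V_0+H$, so the theorem follows. ∎

### 4.4. Incumbents with different rates

Theorem 2 relies on the incumbents forming an Erlang system. If they post different single rates, I can prove only a weaker bound.

**Proposition 2.** *If each incumbent posts some single rate, then $V\le(n+1)V_0$.*

*Proof.* Let $m(p)$ be the load of the customers with $v\ge p$ who pass all incumbents. The incumbents carry load at most $n-1$, so $\rho\bar F(p)\le m(p)+n-1$.

Suppose worker $n$ posts the single rate $p$ and is busy with probability $u$. By PASTA, the load she misses satisfies $m(p)-u\le\rho\bar F(p)\,u$. Thus $u\ge m(p)/(n+m(p))$, and so $p\le V_0(1+n/m(p))$ whenever $m(p)>0$.

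Under any prices, the fractions of time $y_k$ that she spends on each type satisfy $y_k\le\alpha_km(p_k)$ and $\sum_ky_k\le1$. Therefore $\sum_kp_ky_k\le V_0(1+n)$. ∎

## 5. Discussion and future directions

**Extensions.** In a common-budget market, the proof of the upper bound uses only that the worker can be busy at a given time only if some overflow job covers that time. It therefore also bounds policies that observe the incumbents, the realized durations, or the future. In the worst case, such information yields the same asymptotic factor as a fixed rule that refuses one job type.

**Applicability.** The results give a reason for length-dependent terms that does not involve differences in willingness to pay. A runner-up who attracts customers by undercutting should make short jobs cheaper per hour. A worker who lives on the overflow of many others may do much better by imposing a minimum engagement. The asymptotics in Section 4 use widely separated job lengths and converge slowly, so they describe what can happen rather than typical magnitudes.

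**Future directions.** Theorem 1 and the three-worker example describe equilibria. Theorem 2 and Proposition 1 instead measure one worker's gain from leaving a common-rate profile. They do not describe the equilibrium of a large market in which everyone prices by type. Finding that equilibrium, and in particular how workers divide short and long jobs among themselves, is the main open problem. It also remains to close the gap between $\sqrt{n/\ln n}$ and $n+1$ when the incumbents post different single rates.
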